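# Agnostic Active Learning of Single Index Models: The Label Cost of an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels are needed to fit a single index model $f(\langle w,x\rangle)$ to $n$ points in $\mathbb R^d$ when the labels are arbitrary and the $1$-Lipschitz link $f$ is unknown. The target is squared error $(1+\gamma)\mathsf{OPT}+\varepsilon\|Xw^\star\|^2$. For $\gamma=\varepsilon$, the best existing bound is $d\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$, and it was open whether any dependence on $n$ is needed.

We show that the label complexity is
$$\frac{d}{\gamma\varepsilon}+\frac{\log n}{\gamma\sqrt\varepsilon},$$
up to one factor of $\log\frac2{\gamma\varepsilon}$ on the first term. That factor disappears for $n\le 2^{O(d)}$. If all queries must be chosen in advance, the complexity is instead $\Theta\big(\frac d{\gamma\varepsilon}\log\frac{n\gamma\varepsilon}d\big)$. The lower bounds require that $n$, $d$ and $1/\varepsilon$ are not too small. The main tool is a sampling distribution learned from the residual with a barrier potential, which we combine with chaining and with a mixture of ridge leverage scores.

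## 1 Introduction

In active regression, a learner sees all the points $x_1,\dots,x_n\in\mathbb R^d$ but pays for each label $y_j$ it reads. A typical use is surrogate modeling, where one label may cost a numerical solution of a PDE. Surrogates are rarely exact, so we work in the *agnostic* setting. The matrix $X\in\mathbb R^{n\times d}$ with rows $x_j$ and the vector $y\in\mathbb R^n$ are arbitrary, and the learner competes with the best model in a given class. For linear models, a $(1+\gamma)$-approximation takes $\Theta(d/\gamma)$ labels (Chen and Price, 2019).

### 1.1 Single Index Models

A single index model predicts $f(Xw)$, with $f$ applied entrywise. Here both $w$ and $f$ are learned, and $f$ ranges over the set $\mathrm{Lip}_L$ of $L$-Lipschitz functions vanishing at $0$. Writing $(f^\star,w^\star)$ for an optimal pair, we seek
$$\|\hat f(X\hat w)-y\|^2\le(1+\gamma)\|f^\star(Xw^\star)-y\|^2+\varepsilon\|Xw^\star\|^2.\tag{1}$$
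An additive term is needed even when the link is known (Gajjar, Hegde and Musco, 2023). Our starting point is the following result.

**Theorem 1** (Gajjar, Tai, Xu, Hegde, Li and Musco, 2024). *Leverage score sampling with $\tilde O(dL^4\varepsilon^{-2}\log^2n)$ labels achieves (1) with probability $0.99$, with $1+\gamma$ replaced by a large universal constant.*

Those authors ask whether the dependence on $1/\varepsilon$ can be made linear, a question they raise already for a known link. Later work treats $L=1$ and $\gamma=\varepsilon$. For a known link, Li and Tai (2025) prove the bounds $\tilde O(d/\varepsilon^2)$ and $\Omega(d/\varepsilon^2)$. For an unknown link, In, Li, Tai and Wu (2026) obtain $O(d\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon))$, and leave open whether the factors of $\log n$ can be removed.

### 1.2 Comparison to Non-adaptive Sampling

These single index algorithms are *non-adaptive*: they fix all queries before reading a label. An example shows what this costs. Let $X$ contain $16^k$ copies of the row $4^{-k}e_i$ for every $i\le d$ and $0\le k<K$, so that $K\approx\log(n/d)$. Let $w^\star$ be an unknown basis vector. A Lipschitz link can take an arbitrary sign at each scale $4^{-k}$, and all scales contribute equally to the loss. A non-adaptive learner has to cover a constant fraction of the $dK$ pairs $(i,k)$. An adaptive learner can find $i$ first and then read $K$ signs. We show that this saving is available for every $X$ and $y$.

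### 1.3 Our Results

Throughout, $n\ge2$, $0<\gamma\le1$, $0<\varepsilon\le L^2$, and
$$D=\frac{dL^2}{\gamma\varepsilon}.$$

**Theorem 2** (Adaptive queries). *There is an algorithm that reads*
$$O\left(\min\left\{D+\frac{L^2\log n}{\gamma\varepsilon},\ \ D\log\frac{2L^2}{\gamma\varepsilon}+\frac{L\log n}{\gamma\sqrt\varepsilon}\right\}\log\frac2\delta\right)$$
*labels and returns $(\hat f,\hat w)\in\mathrm{Lip}_L\times\mathbb R^d$. With probability $1-\delta$, (1) holds for every $(f^\star,w^\star)\in\mathrm{Lip}_L\times\mathbb R^d$, optimal or not.*

**Theorem 3** (Non-adaptive queries). *The same guarantee is achieved with $O\big(D\log(e+n/D)\log(2/\delta)\big)$ non-adaptive queries.*

**Theorem 4** (Lower bounds). *There are universal constants $c,C>0$ such that the following holds for $\varepsilon\le cL^2$ and $n\ge16D$. Suppose that, on every input, an algorithm reads at most $m$ labels and, with probability at least $2/3$, achieves (1) for all optimal pairs.*

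*(a) If $d\ge C\log\frac{L^2}{\gamma\varepsilon}$, then $m\ge c\big(D+\frac{L\log n}{\gamma\sqrt\varepsilon}\big)$.*

*(b) If $d\ge L^2/\varepsilon$ and the algorithm is non-adaptive, then $m\ge cD\log(e+n/D)$.*

For $\gamma=1$ the hard instances have optimal loss zero, so the lower bounds also apply to the guarantee of Theorem 1. The table compares the results for $L=1$ and constant $\delta$.

| | Constant factor | $\gamma=\varepsilon$ |
|---|---|---|
| Gajjar et al. (2024) | $\tilde O(d\varepsilon^{-2}\log^2n)$ | – |
| In et al. (2026) | $d\varepsilon^{-2}\mathrm{polylog}(n/\varepsilon)$ | $d\varepsilon^{-2}\mathrm{polylog}(n/\varepsilon)$ |
| Theorem 3 (tight) | $d\varepsilon^{-1}\log(e+n\varepsilon/d)$ | $d\varepsilon^{-2}\log(e+n\varepsilon^2/d)$ |
| Theorem 2, first bound | $(d+\log n)\varepsilon^{-1}$ | $(d+\log n)\varepsilon^{-2}$ |
| Theorem 2, second bound | $d\varepsilon^{-1}\log\frac2\varepsilon+\varepsilon^{-1/2}\log n$ | $d\varepsilon^{-2}\log\frac2\varepsilon+\varepsilon^{-3/2}\log n$ |
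| Lower bound, Theorem 4(a) | $d\varepsilon^{-1}+\varepsilon^{-1/2}\log n$ | $d\varepsilon^{-2}+\varepsilon^{-3/2}\log n$ |

This answers the question of In et al. for the squared loss. The factor $\log n$ cannot be removed, but with adaptive queries it need not multiply $d$.

Theorems 2 and 4(a) match up to constants when $\log n=O(d)$, and also when $\log n\ge\frac{dL}{\sqrt\varepsilon}\log\frac{2L^2}{\gamma\varepsilon}$. Between these ranges we leave a gap of at most $O(\log\frac{2L^2}{\gamma\varepsilon})$.

**Technical contributions in Theorem 2.** The norm of a model is known without any labels, so only its correlation with the current residual $r$ has to be estimated. With leverage scores, a one-sample estimate of this correlation can have variance $d\|r\|^2$, and this factor $d$ multiplies the entropy of the links. We learn sampling distributions under which the variance, after clipping, is $O(\|r\|^2)$ in every direction. The second bound also uses the fact that fitting $f$ is a convex problem once $w$ is fixed. We learn a distribution suited to that problem without knowing the right $w$.

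**Technical contributions in Theorem 3.** A Gaussian comparison separates the supremum over $f$ from the supremum over $w$. Only one logarithm survives, and it counts the scales on which $f$ can vary.

### 1.4 Additional Discussion of Related Work

The penalty on $\|Xw\|^2$ and the geometric grid for Lipschitz functions come from Gajjar et al. (2024). In et al. (2026) prove a related covering lemma. They also treat $\ell_p$ losses, which we do not, and their lower bound for $p>2$ hides one of many nearly orthogonal directions, as one of our instances does. Repeated Monte Carlo estimation of a residual is used for linear approximation by Wasilkowski and Woźniakowski (2007) and Krieg (2019).

Our potential is the upper barrier of Batson, Spielman and Srivastava (2012), in the form given by Allen-Zhu, Liao and Orecchia (2015). Lee and Sun (2015) and Chen and Price (2019) sample from barriers that depend on $X$ alone, whereas ours depends on the labels. Its analysis uses Gaussian smoothing (Audibert and Catoni, 2011; Oliveira, 2016) and a change of density in the style of Maurey (1974).

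The idea of chaining robust mean estimates is taken from Bartl and Mendelson (2025). We also use exponential weights (Freund and Schapire, 1997) and ridge leverage scores (Alaoui and Mahoney, 2015). Gajjar, Kumar, Makkar, Musco and Zhou (2026) use the scores of an enclosing ellipsoid for active regression over a known convex set.

**Remark on computational efficiency.** Our results concern labels only. The algorithms search over exponentially large nets or solve non-convex problems.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B$ for the unit ball of $\mathbb R^d$. Absolute values, maxima and inequalities of vectors are entrywise. The constants $c,C$, and those hidden in $\lesssim$, are universal. We set $0/0=0$ and $z/0=\infty$ for $z>0$.

## 3 Preliminaries

Replacing $(f,w,\varepsilon)$ by $(f(\cdot/L),Lw,\varepsilon/L^2)$ reduces all statements to $L=1$, which we assume from now on. The problem depends on $X$ only through its column space. For the upper bounds we therefore assume $X^\top X=I$. The leverage scores are then $\tau_j=\|x_j\|^2\le1$, and they sum to $d$.

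Define
$$\mathcal H=\{f(Xw):f\in\mathrm{Lip}_1,\ w\in\mathbb B\},\qquad\|z\|_{\mathcal H}=\sup_{u\in\mathcal H}\langle z,u\rangle.$$
The set $\mathcal H$ is compact and symmetric, and its elements have norm at most $1$. In particular, $\|\cdot\|_{\mathcal H}$ is a seminorm.

**Definition 5** (Model). A *model* is a vector $Ru$ with $R\ge0$ and $u\in\mathcal H$.

The map $f\mapsto Rf(\cdot/R)$ preserves $\mathrm{Lip}_1$. Hence the models are exactly the vectors $f(Xw)$ with $f\in\mathrm{Lip}_1$ and $w\in\mathbb R^d$, and such a vector can be written with $R=\|Xw\|$.

Fix $(R_\star,u^\star)$ minimizing $(1+\gamma)\|Ru-y\|^2+\varepsilon R^2$. Put $h^\star=R_\star u^\star$ and $\ell_\star=\|h^\star-y\|^2$. For Theorems 2 and 3 it suffices to find a model with loss at most $(1+\gamma)\ell_\star+\varepsilon R_\star^2$.

**Definition 6** (Refinement). For $\lambda,\beta\in(0,1]$, a *$(\lambda,\beta)$-refinement* of a model $h$ is a model $h^+$ with
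$$\|h^+-y\|^2\le(1+\beta)\ell_\star+\lambda R_\star^2+\beta\|h-y\|^2.$$

Reading an entry of the residual $r=y-h$ costs one label.

## 4 Main Results

The upper bounds rest on three lemmas. In the first two, $r\in\mathbb R^n$ is arbitrary, its norm is unknown, and $\kappa\in(0,1]$.

**Lemma 7** (Non-adaptive estimation). *With $O\big(\frac d{\kappa^2}\log(e+\frac{n\kappa^2}d)\big)$ non-adaptive queries to $r$, one can find $\hat r$ such that $\|\hat r-r\|_{\mathcal H}\le\kappa\|r\|$ with probability at least $2/3$.*

**Lemma 8** (Adaptive estimation). *The same guarantee is achieved with $O((d+\log n)/\kappa^2)$ adaptive queries.*

**Lemma 9** (Refinement by convex fitting). *A $(\lambda,\beta)$-refinement of a given model can be found with probability $1-\delta$ using*
$$O\left(\Big(\frac d{\lambda\beta}\log\frac2{\lambda\beta}+\frac{\log n}{\beta\sqrt\lambda}\Big)\log\frac2\delta\right)$$
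*adaptive queries.*

**Proof of Theorems 2 and 3.** We first turn Lemma 7 or Lemma 8 into a refinement. Run it independently $O(\log(2/\delta))$ times on $r=y-h$, with $\kappa=\sqrt{\lambda\beta}/6$. With probability $1-\delta$, more than half of the outputs are accurate.

Among the $\|\cdot\|_{\mathcal H}$-balls that are centered at an output and contain more than half of the outputs, take the smallest, and call its center $\hat r$. This ball has radius at most $2\kappa\|r\|$ and contains an accurate output. Hence
$$\Delta:=\|\hat r-r\|_{\mathcal H}\le3\kappa\|r\|=\tfrac12\sqrt{\lambda\beta}\,\|r\|.$$

Put $\hat y=h+\hat r$. Let $h^+=\hat R\hat u$ minimize $\|Ru-\hat y\|^2+\frac\lambda2R^2$ over $R\ge0$ and $u\in\mathcal H$. Then
$$\begin{aligned}
\|h^+-y\|^2-\ell_\star&=\|h^+-\hat y\|^2-\|h^\star-\hat y\|^2+2\langle h^+-h^\star,\hat y-y\rangle\\
&\le\tfrac\lambda2(R_\star^2-\hat R^2)+2(\hat R+R_\star)\Delta\\
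&\le\lambda R_\star^2+4\Delta^2/\lambda\ \le\ \lambda R_\star^2+\beta\|r\|^2.
\end{aligned}$$
So the three lemmas give refinements with $O(Q(\lambda,\beta)\log(2/\delta))$ labels, where $Q(\lambda,\beta)$ is, respectively,
$$\frac d{\lambda\beta}\log\Big(e+\frac{n\lambda\beta}d\Big),\qquad\frac{d+\log n}{\lambda\beta},\qquad\frac d{\lambda\beta}\log\frac2{\lambda\beta}+\frac{\log n}{\beta\sqrt\lambda}.$$

Now let $I=\lceil\log_2(2/\varepsilon)\rceil$ and $h_0=0$. For $1\le i\le I$, let $h_i$ be a $(2^{-i},1/4)$-refinement of $h_{i-1}$. We claim that
$$\|h_i-y\|^2\le2\ell_\star+2^{1-i}R_\star^2.$$
For $i=0$ this follows from $\|h^\star\|\le R_\star$. If it holds for $i-1$, the next loss is at most $\frac54\ell_\star+2^{-i}R_\star^2+\frac14(2\ell_\star+2^{2-i}R_\star^2)$, which is the claimed bound.

In step $I+1$, take a $(2^{-I},\gamma/4)$-refinement of $h_I$. Its loss is at most $(1+\gamma)\ell_\star+\varepsilon R_\star^2$.

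Use fresh randomness in each step, and allow step $i$ to fail with probability $\delta2^{i-I-2}$. These probabilities sum to at most $\delta$. Each $Q$ is decreasing in $\beta$ and satisfies $Q(2^k\lambda,\beta)\lesssim2^{-k/2}Q(\lambda,\beta)$. The number of labels is therefore at most a constant times
$$Q(2^{-I},\gamma/4)\sum_{k\ge0}2^{-k/2}\Big(k+\log\frac2\delta\Big)\lesssim Q(\varepsilon,\gamma)\log\frac2\delta.$$
The cheaper of Lemmas 8 and 9 gives Theorem 2. With Lemma 7, the queries of all steps can be drawn in advance, which gives Theorem 3. ∎

## 5 Proof of the estimation lemmas

This section outlines the arguments. Complete proofs are in Appendices B–D, and Theorem 4 is proved in Appendix E.

**Proof roadmap for Lemma 7.** We read the rows of high leverage and sample the others. After symmetrization, the error is compared with a sum of two Gaussian processes. One is linear in $w$, and the other depends only on $f$.

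**Proof roadmap for Lemma 8.**

*Step 1: Learning where to sample.* A pilot sample sets a clipping level. A barrier potential then shifts probability toward directions in which large residuals have been seen, which keeps the observed second moment matrix bounded.

*Step 2: Passing to unobserved rows.* Matrix concentration would lose a factor $\log d$ here. Instead, we treat the clipped rows by a change of density and the other rows by Gaussian smoothing.

*Step 3: Chaining.* Increments between nearby models are dominated entrywise by linear functions. Each is estimated by its own clipped mean, so the entropies of $f$ and $w$ add.

**Proof roadmap for Lemma 9.** For fixed $w$, the links have effective dimension $O(\lambda^{-1/2}\log n)$. Exponential weights over a net of directions finds a suitable mixture of their ridge leverage scores. We fit one link per direction and choose among the fits with fresh labels.

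## 6 Conclusion

With non-adaptive queries, the label complexity for an unknown Lipschitz link carries exactly one multiplicative logarithm. With adaptive queries, the dependence on $n$ is an additive term of order $L\log n/(\gamma\sqrt\varepsilon)$. It remains open whether the factor $\log\frac{2L^2}{\gamma\varepsilon}$ is needed in the intermediate range of $n$. The analogous rates for $\ell_p$ losses are also not addressed here.

## A Tools from High Dimensional Probability

We use the following standard facts (Vershynin, 2018; Boucheron, Lugosi and Massart, 2013).

- **Symmetrization.** For independent random vectors $V_i$, independent standard Gaussians $g_i$ and any seminorm, $\mathbb E\|\sum_i(V_i-\mathbb EV_i)\|\lesssim\mathbb E\|\sum_ig_iV_i\|$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Z'_s-Z'_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
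- **Maxima and nets.** The maximum of $M$ standard Gaussians has mean at most $\sqrt{2\log M}$. For $\eta\le1$, the ball $\mathbb B$ has an $\eta$-net of size at most $(3/\eta)^d$.
- **Donsker–Varadhan for Gaussian measures.** For bounded measurable $S$, $s>0$ and $g\sim N(0,I)$, we have $\mathbb ES(w+sg)\le\frac{\|w\|^2}{2s^2}+\log\mathbb Ee^{S(sg)}$.

We also need a version of the net of Gajjar et al. (2024). For $\mu,T>0$, let
$$\|f\|_{\mu,T}=\sup_{|t|\le T}\frac{|f(t)|}{|t|+\mu}.$$

**Lemma 10** (Net for links). *For $\eta\in(0,1]$, the set $\mathrm{Lip}_1$ contains an $\eta$-net $\mathcal F$ for $\|\cdot\|_{\mu,T}$ with $\log|\mathcal F|\lesssim\eta^{-1}\log(1+T/\mu)$.*

*Proof.* Take knots $t_k=\mu((1+\eta/3)^k-1)$ for $k\ge0$. Their gaps are $\Delta_k=t_{k+1}-t_k=\eta(t_k+\mu)/3$, and $M\lesssim\eta^{-1}\log(1+T/\mu)$ of them lie in $(0,T]$. Encode $f$ by the integers $\lfloor f(\pm t_k)/\Delta_k\rfloor$ for $0\le k\le M$. The entries for $k=0$ vanish, and
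$$\Big|\frac{f(\pm t_{k+1})}{\Delta_{k+1}}-\frac{f(\pm t_k)}{\Delta_k}\Big|\le\frac{\Delta_k}{\Delta_{k+1}}+t_k\Big(\frac1{\Delta_k}-\frac1{\Delta_{k+1}}\Big)\le2.$$
So there are at most $5^{2M}$ codes. For $t_k\le|t|\le t_{k+1}$, two functions with the same code differ at $t$ by at most $3\Delta_k\le\eta(|t|+\mu)$. Keep one function for each code that occurs. ∎

## B Proof of non-adaptive estimation, Lemma 7

Read the at most $d/\kappa^2$ entries $r_j$ with $\|x_j\|>\kappa$, and subtract them from $r$. We may thus assume that $r$ is supported on rows with $\|x_j\|\le\kappa$.

Let $\mu=\sqrt{d/n}$ and $K=\log(e+n\kappa^2/d)$. Draw $j_1,\dots,j_m$ independently from $p_j=\frac12(\tau_j/d+1/n)$. Set $a_i=r_{j_i}/(mp_{j_i})$ and $\hat r=\sum_ia_ie_{j_i}$. Then $\mathbb E\hat r=r$, and symmetrization gives
$$\mathbb E\|\hat r-r\|_{\mathcal H}\lesssim\mathbb E\sup_{f\in\mathrm{Lip}_1,\,w\in\mathbb B}Z_{f,w},\qquad Z_{f,w}=\sum_ig_ia_if(\langle x_{j_i},w\rangle).$$
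Put $\sigma^2=\sum_ia_i^2(\|x_{j_i}\|+\mu)^2$. Since $(\|x_j\|+\mu)^2\le4dp_j$, we have $\mathbb E\sigma^2\le4d\|r\|^2/m$. Conditionally on the sample,
$$\mathbb E(Z_{f,w}-Z_{\tilde f,\tilde w})^2\le2\sum_ia_i^2\langle x_{j_i},w-\tilde w\rangle^2+2\sigma^2\|f-\tilde f\|_{\mu,\kappa}^2.$$

Let $f_k$ be a nearest point to $f$ in the $2^{-k}$-net of Lemma 10 for $\|\cdot\|_{\mu,\kappa}$. Using new independent standard Gaussians, define $Y_f=\sum_{k\ge0}2^{-k}g_{k,f_k}$. Then
$$\mathbb E\sup_fY_f\lesssim\sum_k2^{-k}\sqrt{2^kK}\lesssim\sqrt K.$$
Suppose $\theta=\|f-\tilde f\|_{\mu,\kappa}\in(0,2]$. The least $k$ with $2^{1-k}<\theta$ satisfies $f_k\ne\tilde f_k$ and $2^{-k}\ge\theta/4$. Hence $\mathbb E(Y_f-Y_{\tilde f})^2\ge\theta^2/8$.

We can therefore apply Sudakov–Fernique with
$$Z'_{f,w}=\sqrt2\sum_ig_ia_i\langle x_{j_i},w\rangle+4\sigma Y_f,$$
whose expected supremum is $O(\sigma\sqrt K)$. It follows that $\mathbb E\|\hat r-r\|_{\mathcal H}\lesssim\|r\|\sqrt{dK/m}$. Take $m=\lceil CdK/\kappa^2\rceil$ and apply Markov's inequality. ∎

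## C Proof of adaptive estimation, Lemma 8

### C.1 Learning the sampling distributions

Let $\mathcal U$ be the Euclidean unit ball of the space spanned by the columns of $X$ and the all-ones vector $\mathbf 1$. For positive probability vectors $q_1,\dots,q_m$ and a level $b\ge0$, define
$$\Phi_b(v)=\frac1m\sum_{t=1}^m\sum_{j=1}^n\min\Big\{|r_jv_j|,\ \frac{r_j^2v_j^2}{b\,q_t(j)}\Big\}.$$
This quantity bounds both the bias and the variance term of a mean clipped at level $b$.

**Lemma 11.** *With $2m$ adaptive queries one can compute $q_1,\dots,q_m$ and $b_1\ge0$ with the following property. With probability at least $0.9$, for every $N\ge d+1$, the level $b_N=b_1/\sqrt N$ satisfies:*

*(a) $b_N\lesssim\|r\|\sqrt{m/N}$;*

*(b) $\sum_t\sum_j\min\{q_t(j),r_j^2/b_N^2\}\lesssim N$;*

*(c) $\Phi_{b_N}(v)\lesssim\|r\|\sqrt{N/m}$ for all $v\in\mathcal U$.*

*Proof.* Within this proof, replace $X$ by an orthonormal basis of the span of $\mathcal U$, and $d$ by its dimension. Then $\mathcal U=X\mathbb B$ and every $\tau_j$ is positive. It suffices to treat $N=d$. Indeed, dividing the level by $s\ge1$ multiplies the left sides of (b) and (c) by at most $s^2$ and $s$, respectively.

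**Step 1: The clipping level.** Let $Y_0,\dots,Y_m$ be independent copies of $r_j^2/\tau_j$, where $j$ has probability $\tau_j/d$. Observe $Y_1,\dots,Y_m$, and set $b^2=Y_1+\dots+Y_m$ and $b_1=b\sqrt d$. Then
$$\mathbb Eb^2=m\|r\|^2/d.\tag2$$
By exchangeability,
$$\mathbb E\sum_j\min\Big\{\tau_j,\frac{r_j^2}{b^2}\Big\}=d\,\mathbb E\min\Big\{1,\frac{Y_0}{b^2}\Big\}\le2d\,\mathbb E\frac{Y_0}{Y_0+\dots+Y_m}\le\frac{2d}m.\tag3$$

**Step 2: The sampler.** For $\Sigma\succeq0$, define
$$\Gamma(\Sigma)=\min_{\nu>\|\Sigma\|}\big\{\nu+4d\operatorname{tr}(\nu I-\Sigma)^{-1}\big\}.$$
Then $\Gamma(\Sigma)\ge\|\Sigma\|$ and $\Gamma(0)=4d$.

Start from $\Sigma_0=0$. In round $t=1,\dots,m$, let $\nu$ attain $\Gamma(\Sigma_{t-1})$ and put $M=(\nu I-\Sigma_{t-1})^{-1}$. Stationarity in $\nu$ gives $4d\operatorname{tr}M^2=1$. Define
$$q_t(j)=2d\|Mx_j\|^2+\frac{\tau_j}{2d},\qquad c_t(j)^2=\min\Big\{1,\frac{r_j^2}{b^2q_t(j)}\Big\}.$$
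Since $\sum_jx_jx_j^\top=I$, the vector $q_t$ sums to $1$. Also $q_t(j)\le\tau_j$. Draw $j_t\sim q_t$, query it, and set
$$a_t=\frac{c_t(j_t)\,x_{j_t}}{\sqrt{q_t(j_t)}},\qquad\Sigma_t=\Sigma_{t-1}+a_ta_t^\top.$$
Write $\mathbb E_t$ for the expectation over $j_t$ given the past.

We have $\|a_t\|^2\le2d$ and $4d\|Ma_t\|^2\le2c_t(j_t)^2$. By the AM–GM inequality, $q_t(j)\ge2\|Mx_j\|\|x_j\|$, so $a_t^\top Ma_t\le1/2$. Thus $\nu I-\Sigma_t\succ0$, and the Sherman–Morrison formula gives
$$\Gamma(\Sigma_t)-\Gamma(\Sigma_{t-1})\le\frac{4d\|Ma_t\|^2}{1-a_t^\top Ma_t}\le4c_t(j_t)^2.$$
Moreover, $\mathbb E_tc_t(j_t)^2=\sum_j\min\{q_t(j),r_j^2/b^2\}$. Using $q_t(j)\le\tau_j$ and (3), we obtain
$$\mathbb E\sum_t\sum_j\min\{q_t(j),r_j^2/b^2\}\le2d,\qquad\mathbb E\|\Sigma_m\|\le12d.\tag4$$

Let $J_t=\{j:r_j^2>b^2q_t(j)\}$ and $\psi(z)=\min\{|z|,z^2\}$. For $j\notin J_t$ we have $c_t(j)=|r_j|/(b\sqrt{q_t(j)})$. Splitting the sum defining $\Phi_b$ accordingly gives
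$$\Phi_b(Xw)\le\frac1m\sum_t\sum_{j\in J_t}|r_j\langle x_j,w\rangle|+\frac bm\sum_t\mathbb E_t\psi(\langle a_t,w\rangle).\tag5$$

**Step 3: The rows in $J_t$.** Let $A$ maximize $\sum_{r_j\ne0}r_j^2\log(x_j^\top Ax_j)$ over positive semidefinite matrices of trace $1$. Put $q^\star(j)=x_j^\top Ax_j$, which is positive whenever $r_j\ne0$. For a unit vector $w$, the derivative in the direction $ww^\top-A$ is at most zero. Hence
$$\sum_{r_j\ne0}\frac{r_j^2\langle x_j,w\rangle^2}{q^\star(j)}\le\|r\|^2\qquad\text{for all }w\in\mathbb B.$$
By Cauchy–Schwarz, the first term of (5) is at most $\|r\|\big(\frac1m\sum_tq^\star(J_t)\big)^{1/2}$, uniformly in $w\in\mathbb B$.

Since $c_t=1$ on $J_t$, we have $q^\star(J_t)\le\sum_jc_t(j)^2q^\star(j)=\mathbb E_t[a_t^\top Aa_t]$. The matrix $A$ is not random, so
$$\mathbb E\sum_tq^\star(J_t)\le\mathbb E\operatorname{tr}(A\Sigma_m)\le12d.\tag6$$

**Step 4: The other rows.** We show that
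$$\mathbb E\sup_{w\in\mathbb B}\sum_t\mathbb E_t\psi(\langle a_t,w\rangle)\lesssim d.\tag7$$
Let $\phi:\mathbb R\to[0,1]$ be even and nondecreasing on $[0,\infty)$. Put
$$S(w)=\sum_t\Big(\tfrac12\mathbb E_t\phi(\langle a_t,w\rangle)-\phi(\langle a_t,w\rangle)\Big).$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{S(w)}\le1$ for each fixed $w\in\mathbb R^d$. For an independent $g\sim N(0,I)$ and fixed $s>0$, Jensen's inequality then gives $\mathbb E\log\mathbb E_ge^{S(sg)}\le0$.

By symmetry of $g$, we also have $\mathbb E_g\phi(\langle a,w+sg\rangle)\ge\frac12\phi(\langle a,w\rangle)$ for all $a,w$. Applying Donsker–Varadhan to $S$ therefore yields
$$\mathbb E\sup_{w\in\mathbb B}\sum_t\mathbb E_t\phi(\langle a_t,w\rangle)\le4\,\mathbb E\sup_{w\in\mathbb B}\sum_t\mathbb E_g\phi(\langle a_t,w+sg\rangle)+\frac2{s^2}.\tag8$$
We apply (8) to each part of the decomposition
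$$\psi(z)=\min\{1,z^2\}+\int_1^\infty\mathbf 1[|z|\ge T]\,dT.$$

For $\phi(z)=\min\{1,z^2\}$, take $s^2=1/d$. The sum on the right of (8) is at most $w^\top\Sigma_mw+\operatorname{tr}\Sigma_m/d\le2\|\Sigma_m\|$. By (4), this part contributes $O(d)$.

For $\phi(z)=\mathbf 1[|z|\ge T]$, take $s^2=T^{4/3}/d$. We use $\phi(z+z')\le4z^2/T^2+16z'^4/T^4$ and $\sum_t\|a_t\|^4\le2d\operatorname{tr}\Sigma_m\le2d^2\|\Sigma_m\|$. The sum on the right of (8) is then at most
$$\frac{4\|\Sigma_m\|}{T^2}+\frac{96s^4d^2\|\Sigma_m\|}{T^4}\le100\,T^{-4/3}\|\Sigma_m\|.$$
This part contributes $O(dT^{-4/3})$. Integrating over $T\ge1$ proves (7).

Finally, apply Markov's inequality to (2), the first bound in (4), (6) and (7), each with failure probability $1/40$. The first two give (a) and (b). With the last two, (5) gives $\Phi_b(Xw)\lesssim\|r\|\sqrt{d/m}+bd/m$, which implies (c). ∎

### C.2 Clipped means

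Fix an outcome for which Lemma 11 holds. Draw and query fresh independent indices $j_t\sim q_t$ for $t\le m$. For $v\in\mathbb R^n$, let $Y_t=r_{j_t}v_{j_t}/q_t(j_t)$, and let $\bar Y_t$ be $Y_t$ clipped to $[-b_N,b_N]$. Define $\Psi_N(v)=\frac1m\sum_t\bar Y_t$. The same $m$ queries serve for all $v$ and $N$.

**Lemma 12.** *Let $N\ge d+1$. Fix $v$ such that $|v|\le\max\{|v^1|,|v^2|,|v^3|\}$ for some $v^1,v^2,v^3\in\mathcal U$. With probability at least $1-2e^{-N}$,*
$$|\Psi_N(v)-\langle r,v\rangle|\lesssim\|r\|\sqrt{N/m}.$$

*Proof.* Write $b=b_N$. By Lemma 11(c), $\Phi_b(v)\le\sum_i\Phi_b(v^i)\lesssim\|r\|\sqrt{N/m}$. If $b=0$, the error is at most $\Phi_b(v)$, so assume $b>0$.

We have $\mathbb EY_t=\langle r,v\rangle$. Both $|Y_t-\bar Y_t|$ and $\bar Y_t^2/b$ are at most $\min\{|Y_t|,Y_t^2/b\}$, and the expectations of these minima average to $\Phi_b(v)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the Chernoff bound gives
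$$\Big|\sum_t(\bar Y_t-\mathbb E\bar Y_t)\Big|\le\sum_t\frac{\mathbb E\bar Y_t^2}b+bN$$
with probability at least $1-2e^{-N}$. The total error is then at most $2\Phi_b(v)+bN/m$, and Lemma 11(a) finishes the proof. ∎

### C.3 Completing the proof: chaining

For $k\ge1$, take $2^{-k}$-nets of $\mathbb B$ and of $(\mathrm{Lip}_1,\|\cdot\|_{1/\sqrt n,1})$. For $k=0$, take both nets to be $\{0\}$. For each $u\in\mathcal H$, fix a representation $u=f(Xw)$, let $f_k,w_k$ be nearest net points, and put $u_k=f_k(Xw_k)$. Then $u_0=0$, $\|u-u_k\|\le3\cdot2^{-k}$, and
$$|u_k-u_{k-1}|\le|X(w_k-w_{k-1})|+3\cdot2^{-k}\big(|Xw_{k-1}|+\mathbf 1/\sqrt n\big).$$
Since $\|w_k-w_{k-1}\|\le3\cdot2^{-k}$, the vector $v_k=2^k(u_k-u_{k-1})/9$ satisfies the hypothesis of Lemma 12.

By Lemma 10, $v_k$ takes at most $\exp(C2^k(d+\log n))$ values as $u$ varies. Set $N_k=C'2^k(d+\log n)$ with $C'$ large. By a union bound, with probability at least $0.9$ the estimate of Lemma 12 holds for $\Psi_{N_k}(v_k)$, for all $k\ge1$ and all $u$.

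Let $k_0=\lceil\log_2(2m)\rceil$ and $\Psi(u)=\sum_{k=1}^{k_0}9\cdot2^{-k}\Psi_{N_k}(v_k)$. With overall probability at least $0.8$,
$$\sup_{u\in\mathcal H}|\Psi(u)-\langle r,u\rangle|\lesssim\frac{\|r\|}m+\sum_k2^{-k}\|r\|\sqrt{\frac{N_k}m}\lesssim\|r\|\sqrt{\frac{d+\log n}m}.$$
Choose $\hat r$ to minimize $\sup_{u\in\mathcal H}|\Psi(u)-\langle\hat r,u\rangle|$. A minimizer exists because this is best approximation of a bounded function from a finite-dimensional space. By the triangle inequality, $\|\hat r-r\|_{\mathcal H}$ is at most twice the displayed bound. Taking $m=\lceil C(d+\log n)/\kappa^2\rceil$ proves Lemma 8 with $3m$ queries. ∎

## D Proof of refinement by convex fitting, Lemma 9

### D.1 The effective dimension of the links

**Lemma 13.** *For $w\in\mathbb B$ and $\lambda\in(0,1]$, there is a matrix $P_w\succeq0$ with $\operatorname{tr}P_w\lesssim\lambda^{-1/2}\log n$ such that*
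$$\langle z,v\rangle^2\le(z^\top P_wz)(\|v\|^2+\lambda R^2)$$
*for all $z\in\mathbb R^n$, $R\ge0$ and $v=f(Xw)$ with $f\in\mathrm{Lip}_R$.*

*Proof.* Let $s=Xw$, $\mu=1/\sqrt n$ and $K=\int_{-1}^1\frac{dt}{|t|+\mu}$, so that $1\lesssim K\lesssim\log n$. Let $\chi_j(t)=\operatorname{sign}(t)$ if $t$ lies between $0$ and $s_j$, and $\chi_j(t)=0$ otherwise. Then $v=\int_{-1}^1f'(t)\chi(t)\,dt$. Cauchy–Schwarz gives $\langle z,v\rangle^2\le R^2z^\top Gz$ for all $z$, where
$$G=K\int_{-1}^1(|t|+\mu)\,\chi(t)\chi(t)^\top dt.$$
Set $P=P_w=G(G+\lambda I)^{-1}$. Splitting $z=Pz+(I-P)z$ gives
$$|\langle z,v\rangle|\le\|Pz\|\|v\|+R\|G^{1/2}(I-P)z\|.$$
The claimed inequality follows from Cauchy–Schwarz and the identity $P^2+(I-P)G(I-P)/\lambda=P$.

To bound the trace, round each $s_j$ toward zero to a signed knot $\bar s_j$ from the proof of Lemma 10, with $\eta=\sqrt\lambda$. Define $\bar\chi$ from $\bar s$ as $\chi$ was defined from $s$. Every $\bar\chi(t)$ is constant on the level sets of $\bar s$. These vectors therefore lie in a subspace of dimension $O(K/\eta)$. Let $\Pi$ be the orthogonal projection onto it. Then
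$$\operatorname{tr}((I-\Pi)G)\le K\int_{-1}^1(|t|+\mu)\|\chi(t)-\bar\chi(t)\|^2dt\le K\eta\sum_j(|s_j|+\mu)^2\le4K\eta.$$
Since $P\preceq I$ and $P\preceq G/\lambda$, we get $\operatorname{tr}P\le\operatorname{rank}\Pi+4K\eta/\lambda\lesssim K/\sqrt\lambda$. ∎

Let $\alpha_w$ be a strictly positive probability vector with $(P_w)_{jj}\lesssim\alpha_w(j)\lambda^{-1/2}\log n$ for all $j$.

### D.2 Sampling without knowing the direction

Let $r=y-h$ and $\kappa=\sqrt{\lambda\beta}$. Take a $\kappa$-net $\mathcal W$ of $\mathbb B$ of size at most $(3/\kappa)^d$, and set
$$N=d\log(3/\kappa)+\sqrt\lambda\log n+3,\qquad m=\lceil N/\kappa^2\rceil.$$
Write $h^\star=f(Xw)$ with $f\in\mathrm{Lip}_{R_\star}$ and $w\in\mathbb B$. Let $w^\circ\in\mathcal W$ be nearest to this $w$, and put $h^\circ=f(Xw^\circ)$. Then $\|h^\circ-h^\star\|\le\kappa R_\star$, so
$$\|h^\circ-y\|^2\le(1+\beta)\ell_\star+(1+1/\beta)\kappa^2R_\star^2\le(1+\beta)\ell_\star+2\lambda R_\star^2.\tag9$$
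The point $w^\circ$ is used only in the analysis.

Run Lemma 11, condition on its conclusion, and put $b=b_N$. For $t=1,\dots,m$, define distributions on $\mathcal W$ and on the rows by
$$\pi_t(w)\propto\exp\Big(\sum_{s<t}g_s(w)\Big),\qquad\rho_t=\sum_{w\in\mathcal W}\pi_t(w)\alpha_w.$$
Then query a fresh $j\sim q_t$ and set
$$g_t(w)=\min\Big\{1,\frac{r_j^2\alpha_w(j)}{b^2q_t(j)\rho_t(j)}\Big\}.$$
Since $e^z\le1+2z$ on $[0,1]$, tracking the normalizing constant of $\pi_t$ gives
$$\sum_tg_t(w^\circ)\le\log|\mathcal W|+2\sum_t\sum_w\pi_t(w)g_t(w).$$
The inner sum is at most $\min\{1,r_j^2/(b^2q_t(j))\}$. By Lemma 11(b), the right side therefore has expectation $O(N)$. The left side has the same expectation as
$$\Lambda:=\sum_t\sum_j\min\Big\{q_t(j),\frac{r_j^2\alpha_{w^\circ}(j)}{b^2\rho_t(j)}\Big\}.$$
So $\Lambda\lesssim N$ with probability at least $0.95$. Condition on such an outcome.

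Let $F_t(w)=\{j:r_j^2\alpha_w(j)>b^2q_t(j)\rho_t(j)\}$. Query fresh independent indices $i_t\sim\rho_t$, and form for every $w\in\mathcal W$
$$\hat r_w=\frac1m\sum_t\mathbf 1[i_t\notin F_t(w)]\,\frac{r_{i_t}}{\rho_t(i_t)}\,e_{i_t}.$$
We analyze this estimate at $w^\circ$. Write $F_t=F_t(w^\circ)$, $\bar r=\mathbb E\hat r_{w^\circ}$ and $z=\hat r_{w^\circ}-\bar r$. Let $v=f(Xw^\circ)$ for any $R\ge0$ and $f\in\mathrm{Lip}_R$.

For the bias, use $|v|\le R|Xw^\circ|$ and the inequality $a\le\min\{a,a^2/(bq)\}+bq$ for $a\ge0$. With Lemma 11(a) and (c), they give
$$|\langle r-\bar r,v\rangle|\le\frac Rm\sum_t\sum_{j\in F_t}|r_j\langle x_j,w^\circ\rangle|\le R\Big(\Phi_b(Xw^\circ)+\frac{b\Lambda}m\Big)\lesssim\kappa R\|r\|.$$
For the fluctuation, independence gives
$$\mathbb E\,z^\top P_{w^\circ}z\le\frac1{m^2}\sum_t\sum_{j\notin F_t}\frac{r_j^2(P_{w^\circ})_{jj}}{\rho_t(j)}\lesssim\frac{\log n}{\sqrt\lambda}\cdot\frac{b^2\Lambda}{m^2}\lesssim\frac{\|r\|^2\log n}{m\sqrt\lambda}\le\beta\|r\|^2.$$
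By Markov's inequality and Lemma 13, with probability at least $0.95$, all such $R$ and $v$ satisfy
$$|\langle\hat r_{w^\circ}-r,v\rangle|\lesssim\sqrt\beta\,\|r\|\sqrt{\|v\|^2+\lambda R^2}.\tag{10}$$

### D.3 Fitting and selecting

For each $w\in\mathcal W$, let $(R_w,h_w)$ minimize $\|v-h-\hat r_w\|^2+\lambda R^2$ over the closed convex set
$$\{(R,v):R\ge0,\ v=f(Xw)\text{ for some }f\in\mathrm{Lip}_R\}.$$
Each $h_w$ is a model. At $w=w^\circ$, the pair $(R_\star,h^\circ)$ is feasible. With $v=h_w-h^\circ$, the Pythagorean inequality for projections onto convex sets gives
$$\|h_w-y\|^2+\lambda R_w^2+\|v\|^2\le\|h^\circ-y\|^2+\lambda R_\star^2+2\langle\hat r_w-r,v\rangle.$$
By (10), the last term is at most $\frac14\big(\|v\|^2+\lambda(R_w+R_\star)^2\big)+C\beta\|r\|^2$. Together with (9), this shows that
$$\|h_w-y\|^2+\tfrac\lambda2R_w^2\le(1+\beta)\ell_\star+4\lambda R_\star^2+C\beta\|r\|^2.\tag{11}$$
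Thus $4m$ queries produce a list of $|\mathcal W|$ candidates which, with probability at least $0.8$, contains one satisfying (11). Produce $k=\lceil C\log(2/\delta)\rceil$ independent lists.

To select a candidate, make $k$ fresh independent runs of Lemmas 11 and 12, shared by all the lists. A candidate $(R,v)$ for the direction $w$ satisfies $|v|\le R|Xw|$. We can therefore estimate $\langle r,v\rangle$ by $R\Psi_N(v/R)$, or by $0$ if $R=0$. Let $\Psi(R,v)$ be the median of these estimates over the runs.

Since $2|\mathcal W|e^{-N}\le0.1$, each run is accurate on the whole of a given list with probability at least $0.8$. Apply Hoeffding's inequality and a union bound over the lists. Except with probability $0.2^k+ke^{-ck}\le\delta$, some candidate satisfies (11) and every candidate satisfies
$$2|\Psi(R,v)-\langle r,v\rangle|\le C\kappa R\|r\|\le\tfrac\lambda4R^2+C'\beta\|r\|^2.$$

Return the candidate $h^+$ with the smallest score
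$$\|v\|^2-2\langle h,v\rangle-2\Psi(R,v)+\tfrac\lambda4R^2.$$
After adding the constant $\|y\|^2$, the score lies between $\|v-y\|^2-C'\beta\|r\|^2$ and $\|v-y\|^2+\frac\lambda2R^2+C'\beta\|r\|^2$. Hence
$$\|h^+-y\|^2\le(1+\beta)\ell_\star+4\lambda R_\star^2+C''\beta\|r\|^2.$$
The procedure makes $7km$ queries. Dividing $\lambda$ and $\beta$ by constants proves Lemma 9. ∎

## E Proof of the lower bounds, Theorem 4

### E.1 Reduction to finding marked cells

Let $L=1$ and $s=\lceil1/(100\gamma)\rceil$. Then $s\le1/\gamma$ and $\gamma(s-1)\le1/100$. Let $K_0=\lfloor\log_{16}(n/D)\rfloor\ge1$.

Each instance consists of *groups* of identical rows, padded to $n$ rows by zero rows with zero labels. Every group is split into $s$ equal *cells*. There are $M$ *active* groups, and each has one *marked* cell. In an active group $g$, the marked cell has labels $s\xi_gc_g$. Here the $\xi_g$ are independent uniform signs, and $c_g>0$ is such that $|g|c_g^2$ does not depend on $g$. All other labels are zero.

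Let $\bar y$ be the vector of group means. Every model $h$ is constant on groups, so
$$\|h-y\|^2=\|h-\bar y\|^2+(s-1)\|\bar y\|^2.$$
In each construction we will exhibit $f^\star\in\mathrm{Lip}_1$ and $w^\star$ with
$$f^\star(Xw^\star)=\bar y,\qquad\varepsilon\|Xw^\star\|^2\le\|\bar y\|^2/100.\tag{12}$$
This pair is optimal, so (1) forces $\|h-\bar y\|^2\le\|\bar y\|^2/50$. The sign of the output then differs from $\xi_g$ on at most $M/50$ active groups.

Let $H$ be the number of marked cells that the algorithm queries. Given its coins, the marked positions and the answers, the signs of the other marked cells are independent and uniform. If $\mathbb EH<M/8$, then $H\le M/2$ with probability at least $3/4$. On that event, at least $M/4$ signs are wrong with probability at least $1/2$. The failure probability would be at least $3/8>1/3$. Therefore
$$\mathbb EH\ge M/8.\tag{13}$$

Below, the *tent* with center $t_0$ and radius $a$ is the function $t\mapsto\max\{0,a-|t-t_0|\}$.

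### E.2 A hidden direction

Suppose that $z_1,\dots,z_N$ are unit vectors with $N\le d/\varepsilon$, such that
$$\langle z_i,z_{i'}\rangle\le\tfrac12\ \ (i\ne i'),\qquad\sum_{i'}\langle z_i,z_{i'}\rangle^2\le\frac1{400\varepsilon}\ \ \text{for all }i.\tag{14}$$
Let $1\le K\le K_0$. If $K>1$, suppose also that the inner products of distinct vectors lie in $\{0,1/2\}$.

For $i\le N$ and $0\le k<K$, group $(i,k)$ consists of $16^ks$ copies of $4^{-k}z_i$. This uses at most $16^KD\le n$ rows. Choose $i^\star\le N$ and a cell index uniformly at random, and mark that cell in each of the $M=K$ groups $(i^\star,k)$.

Take $w^\star=z_{i^\star}$. Let $f^\star$ be the signed sum of the tents with centers $4^{-k}$ and radii $c_{(i^\star,k)}=4^{-k}/2$. Their supports are disjoint, and they vanish at $0$ and on all inactive groups. We have $\|\bar y\|^2=Ks/4$ and $\varepsilon\|Xw^\star\|^2\le Ks/400$, so (12) holds.

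A fixed row lies in a marked cell with probability at most $1/(Ns)$. Hence $\mathbb EH\le m/(Ns)$ for a non-adaptive algorithm. When $K=1$ the same bound holds for an adaptive algorithm, because it sees only zeros until it finds the marked cell. In both cases, (13) gives
$$m\ge KNs/8.\tag{15}$$

**Part (b).** Let $\Delta=\lfloor1/(400\varepsilon)\rfloor$, and take $\lfloor d/\Delta\rfloor$ disjoint sets of $\Delta$ coordinates. Use the vectors $(e_a+e_{a'})/\sqrt2$, where $a<a'$ lie in the same set. There are between $d\Delta/8$ and $d\Delta/2$ of them. Distinct ones have inner product $0$ or $1/2$, and each sum in (14) equals $\Delta/2$. With $K=K_0$, (15) gives $m\gtrsim D\log(e+n/D)$.

**The first term of part (a).** Let $N=\lfloor d/(4800\varepsilon)\rfloor\ge d$, and draw $2N$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality and the assumption on $d$, some pair has inner product above $1/2$ with probability at most $2N^2e^{-d/8}<1/2$.

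The sum of all squared inner products has mean at most $2N+4N^2/d\le6N^2/d$. So it is at most $12N^2/d$ with probability at least $1/2$. Fix an outcome with both properties, and keep $N$ vectors whose individual sums are at most $12N/d$. They satisfy (14), and (15) with $K=1$ gives $m\gtrsim D$.

### E.3 A hidden link

Let $J=\lfloor1/(40\sqrt\varepsilon)\rfloor$. For $0\le k<K_0$ and $0\le i<J$, create a group of $4^ks$ copies of $t_{k,i}e_1$, where
$$t_{k,i}=2^{-k}\Big(1+\frac{i+1/2}J\Big).$$
This uses at most $4^{K_0}Js\le n$ rows. All $M=JK_0$ groups are active, and their marked cells are independent and uniform.

Take $w^\star=e_1$. Let $f^\star$ be the signed sum of the tents with centers $t_{k,i}$ and radii $c_{(k,i)}=2^{-k}/(2J)$, whose supports have disjoint interiors. Each group contributes $s/(4J^2)$ to $\|\bar y\|^2$ and at most $4s$ to $\|Xw^\star\|^2$. So (12) holds.

Fix a group, and condition on the algorithm's coins and on all labels outside the group. As long as it sees zeros in this group, the algorithm visits a fixed sequence of $a\le s$ distinct cells there. It finds the marked cell with probability $a/s$. Its expected number of queries in the group is at least $\sum_{i=0}^{a-1}(1-i/s)\ge a/2$. Summing over the groups gives $\mathbb EH\le2m/s$. By (13),
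$$m\ge\frac{JK_0s}{16}\gtrsim\frac{\log(n/D)}{\gamma\sqrt\varepsilon}.$$

Under the hypothesis of part (a), $\log D\lesssim d$, and hence $\log D/(\gamma\sqrt\varepsilon)\lesssim D$. Combining the last display with $m\gtrsim D$ gives $m\gtrsim D+\log n/(\gamma\sqrt\varepsilon)$. ∎
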